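# Tight size bounds for formulations of the bicriteria minimum cost path problem with relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *bicriteria minimum cost path problem with relays* (BMCPPR), path cost is traded against relay cost, while the weight between consecutive relays is limited to $W$. We determine how large a linear program must be if it is to return, for all arc costs, the least path cost under a relay budget $R$. For networks with $n$ nodes, $m\ge n^{1+\varepsilon}$ arcs, integer weights and relay costs, and polynomially bounded $W$ and $R$, the worst case size is

$$\Theta\big(\min\{RWm,\ nWm+Rn^2\}\big).$$

The same bound holds for $(\min,+)$ dynamic programs on acyclic networks. The single criterion problem has size $\Theta(Wm)$ in this range, so the factor $n$ that Laporte and Pascoal saved for it cannot be saved, in these models, for two criteria. We also treat sparse networks and unit relay costs. The lower bounds use no complexity hypothesis, but they do not apply to arbitrary algorithms.

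**Keywords:** Relays; Bicriteria paths; Extended formulations; Dynamic programming; Lower bounds

## 1. Introduction

This paper asks how far the recursions of Laporte and Pascoal [13] for path problems with relays can be shortened. Let $(\mathcal N,\mathcal A)$ be a directed network without parallel arcs, with at most $n$ nodes and at most $m$ arcs, where $n\le m\le n^2$. It has an origin $s$ and a destination $t$. Arc $(i,j)$ has a real cost $c_{ij}\ge0$ and an integer weight $w_{ij}\ge0$. A relay at node $i$ costs $r_i\ge0$, and $s$ and $t$ carry free relays.

A path $p$ from $s$ to $t$ may repeat nodes, and comes with a choice of relays. It is *feasible* if the weight between consecutive relays never exceeds a given integer $W\ge1$. Write $c(p)$ for its arc cost and $r(p)$ for its relay cost. The *minimum cost path problem with relays* (MCPPR) minimizes $c(p)+r(p)$, and the BMCPPR keeps the two costs apart. For the latter we take the $r_i$ to be integers. Its non-dominated points are then described by the values

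$$z_R(c)=\min\{c(p): p\text{ feasible},\ r(p)\le R\}$$

for integer budgets $R$. We assume that $R\ge1$ and that such a path exists.

We consider two ways of computing an optimal value $z(c)=\min\{c(p):p\in\mathcal F\}$ over a family $\mathcal F$ of paths. Both may depend arbitrarily on $\mathcal F$, but must be correct for every $c\ge0$.

- A *$(\min,+)$ program* is a fixed sequence of binary minima and sums, applied to costs, constants and earlier results, which outputs $z(c)$. Its size is the number of operations.
- A *formulation* is a polyhedron $Q$ with an affine map $\pi$ into $\mathbb R^{\mathcal A}$ such that $z(c)=\min\{c\cdot\pi(\omega):\omega\in Q\}$. Its size is the number of inequalities describing $Q$. Variables and equations are free.

If $\chi(p)$ counts the traversals of each arc by $p$, the requirement on a formulation is equivalent to

$$\pi(Q)+\mathbb R_+^{\mathcal A}=\operatorname{conv}\{\chi(p):p\in\mathcal F\}+\mathbb R_+^{\mathcal A}.\tag{1}$$

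For the MCPPR the relay costs are part of the objective vector, and $\chi(p)$ also counts the relays at each node other than $s$ and $t$.

Let

$$\Phi=\min\{RWm,\ nWm+Rn^2\}.$$

Our main result is that the worst case size of a formulation for $z_R$ is $\Theta(\Phi)$ whenever $m\ge n^{1+\varepsilon}$ and $W,R\le n^{1/\varepsilon}$, for a fixed $\varepsilon>0$. The same is true of $(\min,+)$ programs on acyclic networks. The dependence on the budget thus has up to three phases.

| Relay budget | Order of the optimal size |
|---|---|
| $R\le n$ | $RWm$ |
| $n\le R\le Wm/n$ | $nWm$ |
| $R\ge\max\{n,Wm/n\}$ | $R\min\{n^2,Wm\}$ |

Cabral et al. [4] solved the MCPPR in $\mathcal O(Wnm\log W)$ time. Ref. [13] reduces this to $\mathcal O(Wm+Wn\log\max\{W,n\})$, introduces the BMCPPR, and extends the labeling method to it. Smith et al. [18] study a version with replenishment arcs, and use a higher level network whose arcs are subpaths between replenishments. Formulations over state networks are surveyed in [8]. Our upper bounds only combine these known ideas. The contribution lies in the lower bounds.

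The closest earlier lower bounds concern paths without relays. Abboud et al. [1] exclude time $\mathcal O((Wn)^{1-\varepsilon})$ for weight constrained paths in sparse networks, under the strong exponential time hypothesis. For paths with at most $h$ arcs, Guérin and Orda [9] give a lower bound for path comparison algorithms. Kociumaka and Polak [11] obtain $(hm)^{1-o(1)}$ from hypotheses on all-pairs shortest paths and $(\min,+)$ convolution, which Alman and Vassilevska Williams [2] have since refuted. Unconditional bounds on formulations are known for knapsack polytopes [17,5] and for independent sets of bounded size [7], and Kwan et al. [12] construct low-dimensional polytopes that need almost as many inequalities as they have vertices. We know of no earlier lower bound for paths with relays that multiplies the two budgets, or that exceeds $(R+W)m$.

Section 2 develops the tools and applies them to the MCPPR. Section 3 proves the main result and examines the bicriteria algorithm of [13]. Section 4 deals with sparse networks and unit relay costs, and Section 5 concludes.

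## 2. The minimum cost path problem with relays

The labels of Algorithm 1 in [13] are indexed by states $(i,w)$, with $i\in\mathcal N$ and $0\le w\le W$. Whenever $w+w_{ij}\le W$, arc $(i,j)$ leads from $(i,w)$ to $(j,w+w_{ij})$, and also, by placing a relay, to $(j,0)$. Join all states $(t,w)$ to a sink. The unit flows from $(s,0)$ to the sink give a formulation of size $\mathcal O(Wm)$. If the network is acyclic, the shortest path recursion on the states is a $(\min,+)$ program of size $\mathcal O(Wm)$.

For lower bounds it is enough to consider formulations. This is the principle of Martin et al. [15], which we prove in the form needed here.

**Lemma 1.** *A $(\min,+)$ program of size $S$ yields a formulation of size at most $2S$.*

**Proof.** Since $z(c)=z(\mu c)/\mu$, dividing all constants by $\mu>0$ preserves correctness. By continuity we may take all constants to be zero.

Give each operation two non-negative variables, one per operand. The demand $D_g$ of a cost, constant or operation $g$ is the sum of the variables attached to its uses as an operand, plus 1 if $g$ is the output. For a minimum $g$, require its two variables to add up to $D_g$. For a sum $g$, require both to equal $D_g$. Let $\pi$ list the demands of the costs.

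Let $v_g$ be the value of $g$ on input $c$. For each operation, $D_gv_g$ is at most the sum of its two variables multiplied by the values of their operands. Adding these inequalities and cancelling gives $z(c)\le c\cdot\pi(\omega)$. Equality holds when every minimum sends its whole demand to an operand of least value. □

We follow the rectangle covering method of Yannakakis [19], applied to unique disjointness as in [6]. The next lemma adapts the induction of Kaibel and Weltge [10] to sets that have one element in each of several large blocks. Such instances of disjointness appear in [16].

Let $V$ be the disjoint union of finite sets $V_1,\dots,V_k$. A *transversal* is a set with exactly one element in each $V_i$.

**Lemma 2.** *Let $\mathcal X$ be a family of transversals and $\mathcal Y$ a family of subsets of $V$, with $|a\cap B|\ne1$ for all $(a,B)\in\mathcal X\times\mathcal Y$. Then $\mathcal X\times\mathcal Y$ contains at most $2^{|V|}$ disjoint pairs.*

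**Proof.** We use induction on $k$, the case $k=0$ being clear. Below, $a'$ and $B'$ denote subsets of $V\setminus V_k$. For $C\subseteq V_k$ put

$$\mathcal X_C=\{a':a'\cup\{v\}\in\mathcal X\text{ for some }v\in V_k\setminus C\},$$

$$\mathcal Y_C=\{B':B'\cup E\in\mathcal Y\text{ for some }E\subseteq C\}.$$

These families satisfy the hypothesis, because $v\notin E$. Hence $\mathcal X_C\times\mathcal Y_C$ has at most $2^{|V|-|V_k|}$ disjoint pairs.

Take a disjoint pair $(a'\cup\{v\},B'\cup E)$ of $\mathcal X\times\mathcal Y$, with $E\subseteq V_k$, and let $F=\{u\in V_k:a'\cup\{u\}\in\mathcal X\}$. Since $a'\cap B'=\emptyset$, the hypothesis gives $E\cap F=\emptyset$. Map the pair to $(a',B',C)$, where $C=E\cup(F\setminus\{v\})$. Then $(a',B')$ is a disjoint pair of $\mathcal X_C\times\mathcal Y_C$. The map is injective, since $a'$ determines $F$, and then $E=C\setminus F$ and $\{v\}=F\setminus C$. Summing over the $2^{|V_k|}$ sets $C$ completes the proof. □

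From now on a *variable* $i$ has a *range* $N_i$ and takes values in $[N_i]=\{0,\dots,N_i-1\}$. A set $K$ of variables has $N(K)=\prod_{i\in K}N_i$ assignments, with $N(\emptyset)=1$. A function of paths is *additive* if it is a sum of real arc terms. We identify it with its vector of terms.

Suppose that a path $p_a$ is given for each assignment $a$ to a set $I$ of variables. Two variables $i$ and $j$ *meet* if there is a set of arcs such that every $p_a$ uses exactly one of them, and this arc determines $a_i$ and $a_j$.

**Proposition 1.** *Let $\mathcal F$ be a family of paths from $s$ to $t$ in an acyclic network. Suppose that it contains a path $p_a$ for each assignment $a$ to a set $I$ of $k\ge2$ variables, and that*

1. *some additive function $\Psi$ is zero on all the $p_a$ and positive on the rest of $\mathcal F$;*
2. *every two variables of $I$ meet.*

*Then every formulation for $\mathcal F$ has size at least $N(I)/2^k-1$.*

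**Proof.** Let $(Q,\pi)$ be a formulation whose inequalities have slacks $\sigma_1,\dots,\sigma_S$, and put $\sigma_0=1$. Number the nodes in topological order and let $L_{uv}=v-u>0$. All paths from $s$ to $t$ have the same $L$-length $L_0$. By (1) there is $\omega_a\in Q$ with $\pi(\omega_a)\le\chi(p_a)$. Since $L\cdot\pi(\omega_a)\ge L_0$, in fact $\pi(\omega_a)=\chi(p_a)$.

Regard assignments as transversals of disjoint copies $V_i$ of the sets $[N_i]$. For $B\subseteq V$, the expression $(|a\cap B|-1)^2$ is a sum of functions of at most two variables each. By condition 2 it therefore equals $\theta_B(p_a)$ for an additive function $\theta_B$.

As $\mathcal F$ is finite, condition 1 gives $\theta_B+\mu\Psi\ge0$ on $\mathcal F$ for large $\mu$. For large $\mu'$ the vector $c=\theta_B+\mu\Psi+\mu'L$ is non-negative, so $c\cdot\pi(\omega)-\mu'L_0\ge0$ on $Q$. By Farkas' lemma this affine function is, on $Q$, a non-negative combination of $\sigma_0,\dots,\sigma_S$. Evaluating it at $\omega_a$ gives

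$$(|a\cap B|-1)^2=\sum_{l=0}^S\alpha_{lB}\,\sigma_l(\omega_a),\qquad\alpha_{lB}\ge0.$$

For each $l$, Lemma 2 applies to $\{a:\sigma_l(\omega_a)>0\}\times\{B:\alpha_{lB}>0\}$. These $S+1$ products cover all $N(I)2^{|V|-k}$ disjoint pairs. Thus $S+1\ge N(I)/2^k$. □

We now need small networks in which many variables meet. A *chain* is a network arranged in layers, with every arc going from one layer to the next. The arcs between two consecutive layers form a *stage*, and a path from the first layer to the last is a *crossing*. A layer *holds* $K$ if its nodes are the assignments to $K$. Our chains are made of the following parts, the last layer of each part being the first layer of the next.

- A *transfer* from $K$ to $K'$ is one stage, from a layer holding $K$ to a layer holding $K'$. Two assignments are joined if they agree on $K\cap K'$. There are $N(K\cup K')$ arcs.
- A *probe* of $J$ at $K$, where $|J|\in\{1,2\}$, has three layers, of which the first and last hold $K$. Name the assignments to $K$ by distinct pairs $(\alpha,\beta)$, where $\alpha\in[\lceil N(K)/N(J)\rceil]$ and $\beta\in\prod_{j\in J}[N_j]$. The middle nodes are all pairs $(\alpha,\gamma)$ with $\gamma\in\prod_{j\in J}[2N_j]$. For each name $(\alpha,\beta)$ and each assignment $\zeta$ to $J$, there is an arc from $(\alpha,\beta)$ in the first layer to $(\alpha,\beta+\zeta)$, and an arc from there to $(\alpha,\beta)$ in the last layer.
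- A *scan* of $T$ at $K$ is a series of probes at $K$, one for each subset of $T$ with one or two elements. It has $|T|(|T|+1)$ stages.

A crossing $\langle(\alpha,\beta),(\alpha,\gamma),(\alpha,\beta')\rangle$ of a probe gives two *readings* of each $j\in J$, namely $\gamma_j-\beta_j$ and $\gamma_j-\beta'_j$. Both lie in $[N_j]$. If they agree for each $j$, the probe leaves the held assignment unchanged. We will sometimes also designate the value of $j$ held in a particular layer as a reading.

Given an assignment $a$ to all variables, let $p_a$ be the crossing that visits the restriction of $a$ in each holding layer, and uses the restriction of $a$ as $\zeta$ in each probe. Its arc in a transfer determines $a$ on $K\cup K'$. Its first arc in a probe determines $a$ on $K\cup J$. Hence any two variables of $K\cup K'$ meet in a transfer, and any two variables of $K\cup T$ meet in a scan of $T\ne\emptyset$.

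The size of a chain is controlled by three positive integers $\lambda$, $\nu$ and $d\le\nu$. We will always ensure that:

- there are at most $\lambda$ layers;
- holding layers have at most $\nu$ nodes, and transfers have at most $\nu d$ arcs;
- scanned variables have range at most $\sqrt d$.

A middle layer then has at most $4(N(K)+N(J))\le8\nu$ nodes, and a stage of a probe has $N(K)N(J)\le\nu d$ arcs. Therefore

$$\text{the chain has at most }8\lambda\nu\text{ nodes and at most }\lambda\nu d\text{ arcs.}\tag{2}$$

It remains to make all readings of a variable agree. One resource constraint suffices, by a convexity argument that goes back to Behrend [3] and underlies the reduction in [1]. Let $T$ be an ordered set of variables. Let $\xi_{j1},\dots,\xi_{jh_j}$ be the readings of $j\in T$ in their order along the chain, where $1\le h_j\le\lambda$. Put

$$b_j=\prod_{i\in T,\ i<j}\lambda N_i,\qquad\delta_j=\sum_{l=1}^{h_j}(\xi_{jl}-\xi_{j1}),\qquad\Delta_T=\sum_{j\in T}b_j\delta_j.$$

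For integers $e_j$,

$$\sum_jb_je_j=0\ \text{ and }\ |e_j|<\lambda N_j\text{ for all }j\quad\Longrightarrow\quad e_j=0\text{ for all }j,\tag{3}$$

because the first non-zero $e_j$ would be divisible by $\lambda N_j$. Say that $T$ *fits* an integer $b\ge1$ if $T=\emptyset$ or $9\lambda^{|T|}N(T)\le b$.

**Lemma 3.** *Suppose that $T$ fits $b$.*

1. *There are integers $g_T(v)\ge0$ and $0\le\Gamma_T<b$ such that $\Delta_T(p)=\sum_{v\in p}g_T(v)-\Gamma_T$ for every crossing $p$. The function $g_T$ vanishes on layers that are not involved in a reading of $T$.*
2. *There is an additive function $\Psi_T$ with the following properties. If the readings of each $j\in T$ agree, then $\Delta_T=\Psi_T=0$. If they do not and $\Delta_T\le0$, then $\Psi_T>0$.*

**Proof.** Each reading of $j$ is a node coordinate $\varphi\in[2N_j]$, or a difference of two such coordinates. Expand $\Delta_T$ accordingly. Rewrite each term $-\alpha\varphi$ with $\alpha>0$ as $\alpha(2N_j-\varphi)-2\alpha N_j$. Collect the node terms in $g_T$ and the constants in $-\Gamma_T$.

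The coefficients of the readings in $\delta_j$ have absolute sum less than $2\lambda$, and each reading produces at most one negative term. For $T\ne\emptyset$ this gives

$$\Gamma_T\le4\sum_jb_j\lambda N_j\le8\lambda^{|T|}N(T)<b,$$

since the numbers $b_j\lambda N_j$ at least double from one index to the next. For $T=\emptyset$ we have $\Gamma_T=0$.

For the second part let $M=1+\lambda\sum_jN_j^2$ and

$$\Psi_T=\sum_j\sum_l(\xi_{jl}^2-\xi_{j1}^2)-M\Delta_T.$$

Each reading is determined by the arc used in one stage, so $\Psi_T$ is additive. If $\Delta_T\le-1$, then $\Psi_T\ge1$. If $\Delta_T=0$, then every $\delta_j$ vanishes by (3), and therefore $\Psi_T=\sum_j\sum_l(\xi_{jl}-\xi_{j1})^2$. Both properties follow. □

Let $Z$ fit $W$. The *segment* $\Sigma(K_1,\dots,K_h;Z)$ is the chain that scans $Z$ at $K_1$, transfers to $K_2$, scans $Z$ at $K_2$, and so on, ending with a scan of $Z$ at $K_h$. The readings of $j\in Z$ are those of the probes and, if $j\in K_h$, the value held in the last layer.

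Arc $(u,v)$ of the segment has weight $g_Z(v)$, increased by $g_Z(u)+W-\Gamma_Z$ if the arc is in the first stage. These weights are non-negative integers, and every crossing $p$ of the segment satisfies

$$w(p)=W+\Delta_Z(p)\ge1.\tag{4}$$

The next lemma shows that only a constant factor of a polynomial budget is wasted.

**Lemma 4.** *Let $\varepsilon>0$ and $\kappa=\lceil3/\varepsilon^2\rceil+1$. Suppose that $\lfloor\sqrt d\rfloor\ge\max\{2,n^{\varepsilon/3}\}$, $1\le b\le n^{1/\varepsilon}$ and $1\le\rho\le\infty$. There is a set $T$ of at most $\kappa$ variables, with ranges at most $\sqrt d$, which fits $b$ and satisfies*

$$\frac{\min\{b,\rho\}}{18\lambda^\kappa}\le N(T)\le\rho.$$

**Proof.** Let $\tau=\min\{\rho,b/(9\lambda^\kappa)\}$. If $\tau<2$, take $T=\emptyset$. Otherwise let $N=\lfloor\sqrt d\rfloor$ and $e=\lfloor\log_N\tau\rfloor\le3/\varepsilon^2$. Take $e$ variables of range $N$ and one of range $\lfloor\tau/N^e\rfloor$. Then $\tau/2<N(T)\le\tau$, which gives all the claims. □

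We call $\rho$ the *cap*. Until the end of Section 3 we set

$$\lambda=5\kappa(\kappa+1)+5,\qquad\nu=\lfloor n/(8\lambda)\rfloor,\qquad d=\lfloor m/(8\lambda n)\rfloor,$$

and we let $x$ and $y$ be variables of ranges $\nu$ and $d$. This value of $\lambda$ allows five scans and four transfers. By (2), our chains have at most $n$ nodes and $m$ arcs. If $m\ge n^{1+\varepsilon}$ and $n$ is large, Lemma 4 applies, $\nu=\Theta(n)$ and $\nu d=\Theta(m)$. The implied constants depend only on $\varepsilon$.

**Theorem 1.** *Fix $\varepsilon>0$, and let $n^{1+\varepsilon}\le m\le n^2$ and $1\le W\le n^{1/\varepsilon}$. The worst case size of a smallest formulation of the MCPPR is $\Theta(Wm)$. The same holds for $(\min,+)$ programs on acyclic networks.*

**Proof.** Only the lower bound remains. By Lemma 4 choose $Z$ fitting $W$, with $N(Z)=\Omega(W)$. Take the network $\Sigma(\emptyset,\{x\},\{y\},\emptyset;Z)$, whose end layers are the single nodes $s$ and $t$.

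In a formulation of the MCPPR, add equations that set the relay coordinates of $\pi$ to zero. By (1), this gives a formulation of the same size for the feasible paths without intermediate relays. By (4), these are the crossings with $\Delta_Z\le0$.

A crossing whose readings agree is some $p_a$, and all pairs in $I=\{x,y\}\cup Z$ meet. Proposition 1, with $\Psi=\Psi_Z$, gives size $\Omega(\nu dN(Z))=\Omega(Wm)$. Lemma 1 extends the bound to programs. □

In this range the running time of Algorithm 1 in [13] is $\mathcal O(Wm)$, which matches the theorem.

## 3. The bicriteria minimum cost path problem with relays

There are two natural ways to account for a relay budget. One adds the relay cost to the state. The other first computes the best subpath between every two possible relays.

**Proposition 2.** *For all $W,R\ge1$, the value $z_R$ has a formulation of size $\mathcal O(\Phi)$. On acyclic networks it also has a $(\min,+)$ program of size $\mathcal O(\Phi)$.*

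**Proof.** Extend the states of Section 2 to triples $(i,w,r)$, where $r\le R$ is the relay cost incurred so far. This state network has $\mathcal O(RWm)$ arcs, which gives the first term of $\Phi$.

For the second term, let $D(u,v)$ be the least cost of a path from $u$ to $v$ of weight at most $W$. For each $u$, let $G_u$ be the network on the states $(i,w)$ without relay transitions, with source $(u,0)$, and with a sink $v^*$ joined from all states $(v,w)$ for each $v$. It has $\mathcal O(Wm)$ arcs, and the distance to $v^*$ is $D(u,v)$.

Let $G^*$ have nodes $(u,r)$ for $0\le r\le R$. It has an arc of cost $D(u,v)$ from $(u,r)$ to $(v,r+r_v)$ whenever $u\ne v$, $r+r_v\le R$ and $D(u,v)$ is finite. There are $\mathcal O(Rn^2)$ such arcs. Cutting a feasible path at its relays, and discarding closed pieces, shows that $z_R(c)$ is the least distance in $G^*$ from $(s,0)$ to a node $(t,r)$. If the original network is acyclic, so are these $n+1$ networks, and their recursions form the required program.

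For a formulation, send a unit flow in $G^*$ from $(s,0)$ to the nodes $(t,r)$. Let $f_{uv}$ be its total on the arcs from nodes $(u,\cdot)$ to nodes $(v,\cdot)$. In each $G_u$, require a flow from the source that delivers $f_{uv}$ to every $v^*$. Let $\pi$ add up the flows on the copies of each original arc. For fixed $f$ the least cost is $\sum f_{uv}D(u,v)$, so the optimum is $z_R(c)$. □

The better of these two schemes is optimal.

**Theorem 2.** *Fix $\varepsilon>0$, and let $n^{1+\varepsilon}\le m\le n^2$ and $1\le W,R\le n^{1/\varepsilon}$. The worst case size of a smallest formulation for $z_R$ is*

$$\Theta\big(\min\{RWm,\ nWm+Rn^2\}\big).$$

*The same holds for $(\min,+)$ programs on acyclic networks.*

In the construction, the weight checks the readings of a set $Z$, and the relay budget checks those of a second set $U$. Reading $U$ requires relays, and a relay erases the accumulated weight. The two sets must therefore be scanned in different parts of the network. They meet because a layer at the boundary between these parts holds one of them. The two possible choices give the two terms of the lower bound.

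**Proof.** By Proposition 2 and Lemma 1, it suffices to prove the lower bound for formulations on acyclic networks.

*The network.* Let $U$ and $Z$ be disjoint sets of new variables that fit $R$ and $W$, respectively, and let $H\subseteq\{y\}\cup U\cup Z$. They are specified below. Form a chain from the following parts:

1. a transfer from $\emptyset$ to $\{x\}$, starting at $s$;
2. a scan of $U$ at $\{x\}$;
3. the segment $\Sigma(\{x\},\{y\},H;Z)$;
4. a scan of $U$ at $H$;
5. a transfer from $H$ to $\emptyset$, ending at $t$.

Call a node *inner* if it lies strictly between the end layers of the segment, and *outer* otherwise. The readings of $j\in U$ are those of parts 2 and 4 and, if $j\in H$, the value held in the last layer of the segment. They involve outer nodes only.

Every arc outside the segment has weight $W$. Inner nodes have relay cost $R+1$. An outer node $v\ne s,t$ has relay cost $g_U(v)$, increased by $R-\Gamma_U$ if $v$ is in the layer that follows $s$.

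*The feasible paths.* Let $\mathcal F$ consist of the feasible paths with relay cost at most $R$. Such a path has no inner relay. Its outer nodes cut it into single arcs of weight $W$ and one crossing of the segment, which has weight at least 1 by (4). Any two consecutive pieces weigh more than $W$ together, so every outer node of the path is a relay. The relay cost is then $R+\Delta_U$. Consequently $\mathcal F$ consists exactly of the crossings of the chain with

$$\Delta_U\le0\quad\text{and}\quad\Delta_Z\le0,$$

with relays at their outer nodes. In particular, it contains $p_a$ for every assignment $a$ to $I=\{x,y\}\cup U\cup Z$.

Suppose that, on some crossing, the readings of each variable agree. Then no probe changes the held assignment. Each variable that is held at all is held in a single run of consecutive holding layers, so it has a single held value. For a variable of $U\cup Z$, this value is one of its readings. The crossing is therefore some $p_a$. By Lemma 3, the function $\Psi=\Psi_U+\Psi_Z$ satisfies condition 1 of Proposition 1.

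*The pairs.* All pairs within $\{x\}\cup U$ meet in part 2. All pairs within $\{x\}\cup Z$, and all pairs within $\{y\}\cup Z$, meet in the first two scans of the segment. The variables $x$ and $y$ meet in the transfer between these scans. It remains to make $U$ meet $\{y\}\cup Z$, and we do this in two ways.

(a) Take $H=U$. Choose $U$ by Lemma 4 with cap $\nu$, and choose $Z$ with cap $\infty$. Then $N(H)\le\nu$, and the transfer from $\{y\}$ to $H$ has at most $\nu d$ arcs. The variables of $U$ meet $y$ in this transfer, and they meet $Z$ in the last scan of the segment. Here

$$N(I)=\nu d\,N(U)N(Z)=\Omega(\min\{R,n\}\,Wm).$$

(b) Take $H=\{y\}\cup Z$. Choose $U$ with cap $\infty$ and $Z$ with cap $\nu/d$. Then $N(H)\le\nu$, and the transfer from $\{y\}$ to $H$ has $N(H)$ arcs. The variables of $U$ meet all of $H$ in part 4. Here

$$N(I)=\Omega\big(R\,\nu d\min\{\nu/d,W\}\big)=\Omega(R\min\{n^2,Wm\}).$$

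In both cases $|I|\le2\kappa+2$, so Proposition 1 gives size $\Omega(N(I))$. Finally,

$$\min\{R,n\}\,Wm+R\min\{n^2,Wm\}\ge\Phi.\tag{5}$$

Indeed, if $R\le n$ or $Wm\le n^2$, one of the terms on the left is $RWm$. Otherwise their sum is $nWm+Rn^2$. One of the two networks therefore requires size $\Omega(\Phi)$. □

For $R=n$, the bound is $\Theta(nWm)$, compared with $\Theta(Wm)$ for the aggregated objective. In both models, separating the criteria thus brings back the factor $n$ that [13] removed from the bound of [4].

Algorithm 2 of [13] is not a fixed program, because its dominance tests depend on the costs. The same construction bounds its work directly. Write $\tilde w(q)$ for the weight of a partial path $q$ since its last relay. Each version of that algorithm keeps a label for every non-dominated triple $(c,r,\tilde w)$ at a node, and extends it along the outgoing arcs.

**Proposition 3.** *In the range of Theorem 2, there are acyclic instances on which any such algorithm performs $\Omega(RWm)$ label extensions, even if labels with relay cost above $R$ are discarded.*

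**Proof.** Use the network above with $H=\emptyset$ and both caps infinite. The descriptions of $\mathcal F$ and $\Psi$ remain valid. As costs take the arc terms of $\Psi$, increased by a common constant to make them non-negative. All crossings have equally many arcs, so the cheapest paths of $\mathcal F$ are exactly the $p_a$.

Let $q_a$ be the part of $p_a$ that precedes the transfer from $\{x\}$ to $\{y\}$. Suppose that a feasible partial path $q$ with the same last node is no worse than $q_a$ in $c$, $r$ and $\tilde w$. Replacing $q_a$ by $q$ in $p_a$ gives a cheapest path of $\mathcal F$, and hence some $p_{a'}$. Both $p_a$ and $p_{a'}$ have the same cost, relay cost $R$ and segment weight $W$. So $q$ and $q_a$ have the same triple, and this triple is non-dominated.

Let $h'_j$ be the number of readings of $j$ along $q_a$, so that $1\le h'_j<h_j$. Up to constants that do not depend on $a$, the values $r(q_a)$ and $\tilde w(q_a)$ are

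$$\sum_{j\in U}b_j(h'_j-h_j)a_j\quad\text{and}\quad\sum_{j\in Z}b_j(h'_j-h_j)a_j.$$

By (3) they determine $a$ on $U\cup Z$, and the last node of $q_a$ determines $a_x$. There are thus $\nu N(U)N(Z)$ distinct non-dominated labels. Each has $d$ feasible extensions, one for each value of $y$. □

The second scheme of Proposition 2 can be run on any network by $n+1$ applications of Dijkstra's algorithm. In the range of Theorem 2, it therefore improves on the worst case of Algorithm 2 by a polynomial factor when both $R/n$ and $Wm/n^2$ are polynomially large.

## 4. Special classes of instances

### 4.1. Sparse networks and large budgets

The experiments in [13] use networks with $m\le10n$. At the price of a small loss, the lower bound extends to this case, and to budgets that are not polynomially bounded.

**Theorem 3.** *For every $\eta>0$ there is $\delta>0$ such that the following holds for all large $n$. If $n\le m\le n^2$ and $1\le W,R\le2^{n^\delta}$, then on some acyclic network every formulation for $z_R$ has size at least $\Phi^{1-\eta}$.*

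**Proof.** We use the two networks of Theorem 2 with different parameters. Let $\varepsilon=\min\{\eta,1\}/14$, $\delta=\varepsilon^2/3$ and $N=\lfloor n^\varepsilon\rfloor$, and put

$$\lambda=\lfloor N^\varepsilon\rfloor,\qquad\nu=\lfloor n/N^3\rfloor,\qquad d=\min\{\nu,\lfloor mN^2/n\rfloor\}.$$

For large $n$ we have $d\ge N^2$, $\nu\ge n/(2N^3)$ and $\nu d\ge m/(4N^6)$. Also $8\lambda\nu\le n$ and $\lambda\nu d\le m$.

In place of Lemma 4, for a budget $b$ and a cap $\rho$, let $T$ have as many variables of range $N$ as possible subject to

$$N(T)\le\min\big\{\rho,\max\{1,(b/9)^{1-\varepsilon}\}\big\}.$$

If $T\ne\emptyset$, then $9\lambda^{|T|}N(T)\le9N(T)^{1+\varepsilon}\le b$. So $T$ fits $b$. Moreover $|T|\le n^\delta$, so the chain has $\mathcal O(n^{2\delta})$ layers, which is at most $\lambda$ for large $n$.

By maximality, $N(T)\ge\min\{\rho,(b/9)^{1-\varepsilon}\}/N$. Substituting this in cases (a) and (b) and using (5), one of the two networks has

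$$N(I)=\Omega(\Phi^{1-\varepsilon}/N^{11})=\Omega(\Phi^{1-12\varepsilon}),$$

where the last step uses $\Phi\ge n$. All ranges are at least $N\ge2^{1/\varepsilon}$, so $2^{|I|}\le N(I)^\varepsilon$. Proposition 1 gives size $\Omega(\Phi^{1-13\varepsilon})$, which exceeds $\Phi^{1-\eta}$ for large $n$. □

### 4.2. Unit relay costs

Suppose now that $r_i=1$ for all $i\ne s,t$, so that the second criterion counts the relays. Relay costs can no longer check readings. Instead we combine the two counting paths of Kociumaka and Polak [11] with the cyclic arrangement of variables used by Lincoln et al. [14] to reduce cliques to cycles.

**Theorem 4.** *Fix $\varepsilon>0$ and an integer $\ell\ge1$. Let $n\le m\le n^{1+1/\ell}$, $1\le W\le n^{1/\varepsilon}$ and $1\le R\le n/2$. On some acyclic network with unit relay costs, every formulation and every $(\min,+)$ program for $z_R$ has size*

$$\Omega\big(\min\{R,m^{\ell/(\ell+1)}\}\,Wm\big),$$

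*where the constant depends only on $\varepsilon$ and $\ell$.*

**Proof.** We may assume that $\varepsilon\le1/(\ell+1)$ and that $n$ is large. Put

$$\lambda=(2\ell+2)(\kappa^2+\kappa+1),\qquad d=\lfloor m^{1/(\ell+1)}/(16\lambda)\rfloor,\qquad\nu=d^\ell.$$

By Lemma 4 choose $Z$ fitting $W$, with $N(Z)=\Omega(W)$. Take further variables $x_1,\dots,x_{2\ell+1}$. The last $\ell+1$ have range $d$. The first $\ell$ have ranges at most $d$, with product $\rho\in(\tau/2,\tau]$, where $\tau=\min\{R,\nu\}$. Such ranges are found as in the proof of Lemma 4, using range 1 where necessary.

Let $K_i=\{x_i,\dots,x_{i+\ell-1}\}$, with indices modulo $2\ell+1$, and take the segment $\Sigma(K_1,\dots,K_{2\ell+2};Z)$. Each transfer involves $\ell+1$ cyclically consecutive variables, and every such set occurs. Any two of the $x_i$ are at cyclic distance at most $\ell$, so they meet. The pairs involving $Z$ meet in the scans.

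Both end layers hold $K_1$. List their nodes, in the same order of assignments, as $u_0,\dots,u_{\rho-1}$ and $u'_0,\dots,u'_{\rho-1}$. Add all arcs $(u_i,u_{i+1})$ and $(u'_i,u'_{i+1})$, and a path of $R-\rho+1$ arcs from $s$ to $u_0$. Give the new arcs weight $W$, and let $t=u'_{\rho-1}$. The network is acyclic. By (2) it has at most $8\lambda\nu+R\le n$ nodes and at most $\lambda\nu d+\nu+R\le m$ arcs.

A path that crosses the segment from $u_i$ to $u'_j$ uses $R+i-j$ new arcs. If it is feasible with at most $R$ relays besides $s$ and $t$, its total weight is at most $(R+1)W$. By (4) this means that

$$(i-j)W+\Delta_Z\le0.$$

Since $W+\Delta_Z\ge1$, we get $i\le j$, and $\Delta_Z\le0$ if $i=j$. Conversely, each crossing $p_a$ has $i=j$ and weight $W$. It therefore extends to a feasible path with $R$ such relays, which we also call $p_a$.

Suppose that $i=j$ and that the readings of each variable of $Z$ agree. Each of $x_{\ell+1},\dots,x_{2\ell+1}$ is held in a single run of holding layers. Each of $x_1,\dots,x_\ell$ is held in an initial run and a final run, and its two values coincide because $i=j$. So the path is some $p_a$.

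The function $j-i$ is additive, as $i$ and $j$ are determined by the arcs in the first and last stages. For large $\mu$, the function $\Psi=\Psi_Z+\mu(j-i)$ thus satisfies condition 1 of Proposition 1. The resulting bound is $\Omega(\rho\,d^{\ell+1}N(Z))$, as claimed. Lemma 1 extends it to programs. □

Together with Proposition 2, this gives the exact order $\Theta(RWm)$ for unit relay costs, polynomially bounded $W$ and $R\le n/2$, in two cases. The first is $m=\Theta(n^{1+1/\ell})$ for a fixed $\ell$, which includes dense networks. The second is $R\le\sqrt m$, at any density.

## 5. Conclusions

For $m\ge n^{1+\varepsilon}$ and polynomially bounded integer budgets, the BMCPPR under a relay budget has formulations of worst case size $\Theta(\min\{RWm,nWm+Rn^2\})$, compared with $\Theta(Wm)$ for the MCPPR. The same orders hold for $(\min,+)$ programs on acyclic networks. Within these models and this range, the single criterion state space of [13] is optimal up to a constant factor. The bicriteria state space is optimal exactly when $\min\{R/n,Wm/n^2\}$ is bounded, and otherwise the decomposition at relays is.

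Three questions remain open here: whether the loss in Theorem 3 can be removed, whether $\Theta(RWm)$ holds for unit relay costs and $R\le n/2$ at every density, and how much algorithms outside the two models, such as those of [2], can gain on the bicriteria problem.

## References

[1] Abboud A, Bringmann K, Hermelin D, Shabtay D. SETH-based lower bounds for subset sum and bicriteria path. ACM Transactions on Algorithms 2022;18(1):6.

[2] Alman J, Vassilevska Williams V. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[3] Behrend FA. On sets of integers which contain no three terms in arithmetical progression. Proceedings of the National Academy of Sciences 1946;32:331–2.

[4] Cabral EA, Erkut E, Laporte G, Tjandra SA. The shortest path problem with relays. Unpublished manuscript, 2005, as reported in [13].

[5] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

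[6] Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R. Exponential lower bounds for polytopes in combinatorial optimization. Journal of the ACM 2015;62(2):17.

[7] Gajarský J, Hliněný P, Tiwary HR. Parameterized extension complexity of independent set and related problems. arXiv:1511.08841, 2015.

[8] Gouveia L, Leitner M, Ruthmair M. Layered graph approaches for combinatorial optimization problems. Computers & Operations Research 2019;102:22–38.

[9] Guérin R, Orda A. Computing shortest paths for any number of hops. IEEE/ACM Transactions on Networking 2002;10:613–20.

[10] Kaibel V, Weltge S. A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete & Computational Geometry 2015;53:397–401.

[11] Kociumaka T, Polak A. Bellman–Ford is optimal for shortest hop-bounded paths. arXiv:2211.07325, 2022.

[12] Kwan M, Sauermann L, Zhao Y. Extension complexity of low-dimensional polytopes. arXiv:2006.08836, 2020.

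[13] Laporte G, Pascoal MMB. Minimum cost path problems with relays. Computers & Operations Research 2011;38:165–73.

[14] Lincoln A, Vassilevska Williams V, Williams R. Tight hardness for shortest cycles and paths in sparse graphs. In: Proceedings of SODA, 2018. p. 1236–52.

[15] Martin RK, Rardin RL, Campbell BA. Polyhedral characterization of discrete dynamic programming. Operations Research 1990;38:127–38.

[16] Pătraşcu M. Unifying the landscape of cell-probe lower bounds. SIAM Journal on Computing 2011;40:827–47.

[17] Pokutta S, Van Vyve M. A note on the extension complexity of the knapsack polytope. Operations Research Letters 2013;41:347–50.

[18] Smith OJ, Boland N, Waterer H. Solving shortest path problems with a weight constraint and replenishment arcs. Computers & Operations Research 2012;39:964–84.

[19] Yannakakis M. Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences 1991;43:441–66.
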